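# Faithfulness of Principal Component Scatterplots in Every Dimension

Claude

*Autonomous unpublished manuscript*

We prove that, up to the scaling of its axes, a scatterplot of leading principal component (PC) scores looks like a plot of new observations projected on the same fitted directions. The error bound depends on neither the dimension nor the covariance matrix. No spike, eigengap or independence of coordinates is required.

The plan of the paper is the following.

- Section 1 describes the problem and earlier work.
- Section 2 defines the two distributions that are compared.
- Section 3 states the main theorem. It implies that PCA does not split a log-concave group into clusters, and it gives a general "structure or noise" dichotomy.
- Section 4 shows, by high dimension low sample size (HDLSS) examples, that the moment condition is sharp up to logarithms.
- Section 5 proves the results of Section 3. The lemmas are stated in Section 5.1 and proved in Section 5.3.
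- Section 6 proves the result of Section 4.

## 1 The Puzzle of the Scores Scatterplot

Shen, Shen, Zhu and Marron (2016) ask why PC scatterplots reveal real structure when the dimension $d$ far exceeds the sample size $n$. Under strong spikes they show that the sample and population scores of a component differ by a common factor, so that only the axis labels are wrong. In Section S1 of their supplement they argue for a dichotomy: PCA either finds real structure, or returns random directions whose projections look like noise. There are two reasons to doubt this outside spike models.

- The directions are fitted to the same points that are plotted. When $d\gg n$, a fitted direction can make Gaussian noise resemble any prescribed distribution (Bickel, Kur and Nadler, 2018; see also Montanari and Zhou, 2022).
- Without an eigengap, sample eigenvectors can be inconsistent and unstable, and the analyst does not know whether a gap exists.

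Earlier work treats particular regimes. Hellton and Thoresen (2017) and Jung (2022) describe the scores under spikes of order $d$. Lee, Zou and Wright (2010) find the scale factor between fitted and predicted scores for supercritical spikes with $d\asymp n$. In that regime, Zhong, Su and Fan (2022) use the signal-plus-Gaussian law of the scores. Bloemendal et al. (2016) and Ding (2019) obtain finer distributional results for non-outlier eigenvectors, assuming independent entries and a regular spectrum. Dinh, Le and Ho (2026) allow dependent coordinates, under a condition like ours, for a separated leading block and effective rank $o(n)$.

We compare the plot with the population projected on the *sample* directions, which is meaningful whether or not those directions are consistent. To our knowledge, Theorem 3.1 is the first result on the shape of the plot that holds for non-Gaussian populations uniformly over all dimensions and covariance matrices.

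## 2 Scatterplots and projected populations

The data are $X_1,\dots,X_{n'}\in\mathbb R^d$, with $n'\ge n\ge3$. The first $n$ points, called the *group*, are i.i.d. The others, if any, are arbitrary deterministic points. By conditioning, they may also be random and independent of the group.

Each group member may carry a mark $Y_i\in\mathbb R^l$, $l\ge0$, such as a label used for coloring or a true PC score. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and each coordinate of $Y_i$ has second moment at most 1. Let $(X_0,Y_0)$ be an independent copy.

Let $\bar X$ be the mean of all $n'$ points (centered PCA), or $\bar X=0$ (uncentered PCA). Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat u_1,\hat u_2,\dots$ be the eigenvalues and orthonormal eigenvectors of
$$S=\sum_{i=1}^{n'}(X_i-\bar X)(X_i-\bar X)^T,$$
with ties resolved in any measurable way. Define
$$s_j(x)=\hat u_j^T(x-\bar X),\qquad \hat\sigma_j^2=\frac1n\sum_{i=1}^n s_j(X_i)^2,\qquad \sigma_j^2=\mathbb E\{s_j(X_0)^2\mid\text{data}\}.$$
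For a set $J$ of $k$ indices we compare two laws on $\mathbb R^{k+l}$, with the convention $0/0=0$.

- The *scatterplot* $\hat\mu_J$ is the empirical law of $\big((s_j(X_i)/\hat\sigma_j)_{j\in J},Y_i\big)$, $1\le i\le n$.
- The *projected population* $\nu_J$ is the law of $\big((s_j(X_0)/\sigma_j)_{j\in J},Y_0\big)$ given the data.

We write $W_1$ for the Wasserstein-1 distance. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the Euclidean, operator, Frobenius and $L^q$ norms.

## 3 Faithfulness under the growing sample size framework

Section 3.1 states the main theorem, and Section 3.2 gives two consequences.

### 3.1 The main theorem

We make one assumption.

$\mathcal A1$. $X_1=\mathbb EX_1+\Sigma^{1/2}Z$, where the covariance $\Sigma$ is nonsingular and, for some $q\ge2$ and $K\ge1$,
$$\|Z^TAZ-\operatorname{tr}A\|_q\le K\|A\|_F\quad\text{for all real symmetric }A.$$

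**Theorem 3.1.** *Suppose Assumption $\mathcal A1$ holds with $q>2$. For $p\ge k\ge1$ put*
$$\rho=\frac{p+K^2n^{2/q}}{n}.$$
*Then*
$$\mathbb E\max_J W_1(\hat\mu_J,\nu_J)\le C\big(\rho^{1/54}\log^2n\big)^{1/(2k+2l+3)}.\tag{3.1}$$
*The maximum is over all $k$-element subsets $J$ of $\{j\le p:\hat\lambda_j>0\}$, and is zero if there are none. The constant $C$ depends only on $q$, $k$ and $l$.*

**Remark 3.1.** If $K$ is bounded and $p\le n/\log^{109}n$, the bound tends to zero. It does so uniformly in $d$, $\Sigma$, the mean and the points outside the group. The theorem therefore covers the classical, random matrix and $d\gg n\to\infty$ regimes together. Spikes may be supercritical, critical, tied or absent.

**Remark 3.2.** As a check, let $X=\sqrt\ell\,\zeta u+N(0,I)$, with $\zeta$ standardized, $|u|=1$ and $d/n\to\gamma<\ell^2$. The limiting squared overlaps are $(1-\gamma/\ell^2)/(1+1/\ell)$ for the scores and $(1-\gamma/\ell^2)/(1+\gamma/\ell)$ for the direction (Benaych-Georges and Nadakuditi, 2012). These differ, yet they give fitted and new points the same signal-to-noise ratio, $(\ell^2-\gamma)/(\ell+\gamma)$.

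**Remark 3.3.** The exponents in (3.1) are not optimized, and the bound is not intended for numerical use. The theorem does not address fixed $n$ or components of index comparable to $n$.

### 3.2 Consequences of Theorem 3.1

**Proposition 3.1 (no spurious clusters).** *Suppose the group has a log-concave density, and let $l=0$. Then every $\nu_J$ is log-concave, and (3.1) holds with $\rho=p/n+n^{-1/2}$ and with $C$ depending only on $k$.*

**Remark 3.4.** For a sample from a finite mixture of log-concave densities, condition on the labels and apply the proposition to each class. The means and covariances of the classes are unrestricted. Each large class appears as one approximately log-concave cloud, at a resolution given by its root mean square scores. PCA can merge classes or magnify them unequally, but asymptotically it does not split one.

For the second consequence we use the independent-scores model of Shen et al. (2016), with no condition on the eigenvalues.

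$\mathcal A2$. $X_1=\sum_{a=1}^d\lambda_a^{1/2}\zeta_au_a$, where $\lambda_a>0$ and the $u_a$ are orthonormal. The $\zeta_a$ are independent, with mean 0, variance 1 and $\mathbb E|\zeta_a|^{2q}\le K_0$ for some $q>2$.

Take uncentered PCA and $l=0$. The vector
$$\gamma_a=\big(\lambda_a^{1/2}\hat u_j^Tu_a/\sigma_j\big)_{j\in J}$$
lists the population correlations between the plotted components and the $a$th true component. For $h>0$ let $I_h=\{a:|\gamma_a|>h\}$.

**Proposition 3.2 (structure or noise).** *Under Assumption $\mathcal A2$, $I_h$ has at most $k/h^2$ elements. With the $\gamma_a$ held fixed, let $\nu_J^h$ be the law of the independent sum*
$$\sum_{a\in I_h}\gamma_a\zeta_a+N\Big(0,\sum_{a\notin I_h}\gamma_a\gamma_a^T\Big).$$
*Then, with $\rho=(p+n^{2/q})/n$ and $C=C(q,k,K_0)$,*
$$\mathbb E\max_JW_1(\hat\mu_J,\nu_J^h)\le C\big(\rho^{1/54}\log^2n\big)^{1/(2k+3)}+Ch^{1/3}.$$

**Remark 3.5.** The plot thus shows a few true components plus Gaussian noise. If the fitted directions are asymptotically uncorrelated with every true component, it shows Gaussian noise alone. This is the dichotomy of Section 1, for an arbitrary spectrum.

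## 4 Sharpness under the HDLSS framework

Here PCA is uncentered, $n'=n$, $l=0$ and $J=\{1\}$.

**Proposition 4.1.** *Fix $q\ge2$ and $h>0$. For all large $n$, and all sufficiently large $d$ depending on $n$, there are mean zero populations satisfying $\mathcal A1$ with the following properties.*

*(a) $K^2n^{2/q}\le C_qn$, and $W_1(\hat\mu_J,\nu_J)\ge1/2$ with probability at least $1/4$.*

*(b) $K^2\le C_{q,h}n$, and every standardized one-dimensional projection of the population is within $h$ of $N(0,1)$ in $W_1$. Nevertheless, with probability at least $1-h$, the scatterplot is within $h$ of $\frac12(\delta_{-1}+\delta_1)$.*

**Remark 4.1.** By (a), the range of $K$ in Theorem 3.1 is sharp up to logarithms, and the theorem fails for $q=2$. By (b), once $K^2$ reaches order $n$, PCA can display two tight clusters that exist in no projection of the population.

## 5 Proofs for the growing sample size results

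Section 5.1 proves Theorem 3.1, Section 5.2 proves Propositions 3.1 and 3.2, and Section 5.3 proves the lemmas.

### 5.1 Proof of Theorem 3.1

We leave out a block of $m$ observations. We show that the fitted direction lies near a set which is determined by the remaining data and has effective dimension $g\ll m$. Up to a common factor, the scores of the block are close to its projections on a vector in that set. A uniform law of large numbers then applies.

Set
$$\delta=\rho^{1/54},\quad\varepsilon=\delta\log^2n,\quad M=\delta^9n,\quad m=\lceil\delta^{10}n\rceil,\quad g=\delta^{12}n.$$
Since $W_1(\hat\mu_J,\nu_J)\le2\sqrt{k+l}$, we may assume that $\varepsilon$ is below a small constant depending on $q$. We repeatedly use
$$\max(1,\;p,\;K^2n^{2/q})\le\delta^{54}n.$$

#### 5.1.1 Reduction and three lemmas

For uncentered PCA put $x_i=X_i$ and $D=I$. For centered PCA put $x_i=(X_i^T,1)^T$ and $D=\operatorname{diag}(I,0)$. Let $\Gamma=\mathbb Ex_1x_1^T\succ0$ and $z_i=\Gamma^{-1/2}x_i$.

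Then $z_1=b+PZ$ with $bb^T+PP^T=I$. Assumption $\mathcal A1$ gives $\|v^TZ\|_{2q}^2\le2K|v|^2$. Expanding the quadratic form, we obtain
$$\mathbb Ez_1z_1^T=I,\qquad\|z_1^TAz_1-\operatorname{tr}A\|_q\le CK\|A\|_F.\tag{5.1}$$
By symmetrizing and separating real and imaginary parts, (5.1) holds for all complex square $A$.

Define
$$A(\lambda)=\lambda\Gamma^{-1/2}D\Gamma^{-1/2}-\sum_{i=1}^{n'}z_iz_i^T=H(\lambda)-\sum_{i=1}^nz_iz_i^T.$$
Here $H(\lambda)$ is deterministic, continuous and nondecreasing in the semidefinite order. The matrix $A(\lambda)$ is congruent to $\lambda I-S$ in the uncentered case, and to $\operatorname{diag}(\lambda I-S,-n')$ in the centered case.

In these two cases let $\xi_j=\Gamma^{1/2}\hat u_j/\sigma_j$ and $\xi_j=\Gamma^{1/2}(\hat u_j^T,-\bar X^T\hat u_j)^T/\sigma_j$, respectively. Then
$$|\xi_j|=1,\qquad A(\hat\lambda_j)\xi_j=0,\qquad z_i^T\xi_j=s_j(X_i)/\sigma_j\quad(0\le i\le n).\tag{5.2}$$

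We use the Efron–Stein inequality in the following form: a statistic that changes by at most $c$ when one term $z_iz_i^T$ is deleted has variance at most $nc^2$. Let $\varphi=\operatorname{arccot}:\mathbb R\to(0,\pi)$, so that $(\alpha-\mathrm i)^{-1}=e^{\mathrm i\varphi(\alpha)}\sin\varphi(\alpha)$.

The first lemma says that having few negative eigenvalues forces having few small ones.

**Lemma 5.1.** *Let $A=H-\sum_{i=1}^Nz_iz_i^T$, with $H$ deterministic and symmetric and $n/2\le N\le n$. Suppose the expected number of negative eigenvalues of $A$ is at most $g$. Then there is a deterministic $y>0$ such that*
$$\big|y-\mathbb E\operatorname{tr}(A/y-\mathrm i)^{-1}-M\big|\le Cg,\qquad\mathbb E\operatorname{tr}\varphi(A/y)^2\le Cg.$$

The second lemma lets us treat the random value $\lambda=\hat\lambda_j$ without knowing where it lies.

**Lemma 5.2.** *If $A\preceq A'$ are real symmetric matrices, then*
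$$\|(A-\mathrm i)^{-1}-(A'-\mathrm i)^{-1}\|_F^2\le\operatorname{tr}\varphi(A)^2-\operatorname{tr}\varphi(A')^2.$$

**Lemma 5.3.** *Let $(T_t)_{t\in[0,1]}$ be deterministic complex symmetric matrices with*
$$\|T_t\|\le1,\qquad\|T_0\|_F^2\le C_0g,\qquad\|T_t-T_s\|_F^2\le C_0g|t-s|.$$
*Let $\mathbf Z=[z_1,\dots,z_m]$. With probability at least $1-C\delta^{41}$, for all $t$,*
$$\|T_t^*(\mathbf Z\mathbf Z^T/m-I)T_t\|\le C\varepsilon,\qquad\|\mathbf Z^TT_t\mathbf Z-(\operatorname{tr}T_t)I\|\le Cm\log n.\tag{5.3}$$
*Moreover, for independent random signs $e_i$,*
$$\mathbb E\sup_t\Big|T_t\sum_{i=1}^me_iz_i\Big|\le C\varepsilon m.\tag{5.4}$$
*The constants depend only on $q$ and $C_0$.*

#### 5.1.2 A scale common to all blocks

Cover $\{1,\dots,n\}$ by $\lfloor n/m\rfloor$ disjoint blocks of size $m$ and at most one further block of size $m$. There are at most $2\delta^{-10}$ blocks. For a block $B$, let $\mathbf Z_B$ have columns $z_i$, $i\in B$, and put
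$$A_B(\lambda)=A(\lambda)+\mathbf Z_B\mathbf Z_B^T.$$
This family is independent of the block, and its law does not depend on $B$.

Let $\iota(\lambda)$ be the expected number of negative eigenvalues of $A_B(\lambda)$. It is nonincreasing, and its limit at infinity is at most 1. We choose a deterministic $\lambda_*>0$ such that
$$\iota(\lambda_*)\le g,\qquad\mathbb P(0<\hat\lambda_j<\lambda_*\text{ for some }j\le p)\le C\delta.\tag{5.5}$$
If $\inf\{\lambda>0:\iota(\lambda)\le g\}=0$, any sufficiently small $\lambda_*$ works.

Otherwise let $\lambda_*$ be this infimum. By semicontinuity, $\iota(\lambda_*)\le g$, while the number of nonpositive eigenvalues of $A_B(\lambda_*)$ has mean at least $g$. That number has variance at most $n$. It is therefore at least $g/2\ge p+1$, except with probability $4n/g^2\le4\delta^{30}$. Since $A\preceq A_B$, this gives $\hat\lambda_p\ge\lambda_*$ and proves (5.5).

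Take $y$ from Lemma 5.1 applied to $A_B(\lambda_*)$, and define
$$T_B(\lambda)=(A_B(\lambda)/y-\mathrm i)^{-1},\qquad G_B(\lambda)=\operatorname{tr}\varphi(A_B(\lambda)/y)^2.$$
By interlacing, $\operatorname{tr}T_B(\lambda_*)$ and $G_B(\lambda_*)$ have variance at most $Cn$. Hence, except with probability $C\delta^{30}$,
$$G_B(\lambda_*)\le C_0g,\qquad|y-\operatorname{tr}T_B(\lambda_*)-M|\le C_0g.\tag{5.6}$$

Suppose (5.6) holds. The function $G_B$ is continuous and nonincreasing, and $\|T_B\|_F^2\le G_B$. By Lemma 5.2, for $\lambda\ge\lambda_*$ the matrix $T_B(\lambda)$ is a function of $t=G_B(\lambda)/(C_0g)$ which satisfies the bounds in Lemma 5.3. Extend it to $[0,1]$, by continuity at the ends of its interval of definition and by constants beyond them.

We apply Lemma 5.3 conditionally on the data outside $B$. This gives an event $\mathcal E$, of probability at least $1-C\delta$, on which:

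- every positive $\hat\lambda_j$ with $j\le p$ is at least $\lambda_*$;
- (5.6) holds for every block;
- (5.3) holds for $\mathbf Z_B$ and $T_B(\lambda)$, for every block and every $\lambda\ge\lambda_*$.

Let $\chi(\alpha)=1/\max(\alpha,1)$ and
$$\kappa(\lambda)=y-\operatorname{tr}\chi(A(\lambda)/y).$$
This is a real nondecreasing function which does not depend on $B$. Considering $\alpha\ge1$ and $\alpha<1$ separately gives $|(\alpha-\mathrm i)^{-1}-\chi(\alpha)|\le C\varphi(\alpha)^2$. By interlacing, replacing $A$ by $A_B$ changes $\operatorname{tr}\chi$ by at most $m$. Thus on $\mathcal E$, for all blocks and all $\lambda\ge\lambda_*$,
$$|y-\operatorname{tr}T_B(\lambda)-\kappa(\lambda)|\le Cm,\qquad\kappa(\lambda)\ge\kappa(\lambda_*)\ge M/2.\tag{5.7}$$

#### 5.1.3 Representation of the sample scores

Work on $\mathcal E$, and fix a block $B$ and an index $j\le p$ with $\hat\lambda_j>0$. Write
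$$T=T_B(\hat\lambda_j),\qquad\kappa=\kappa(\hat\lambda_j),\qquad\eta=-\mathrm iT\xi_j,\qquad\tilde s=\frac\kappa y\mathbf Z_B^T\xi_j.$$
By (5.2), $A_B(\hat\lambda_j)\xi_j=\mathbf Z_B\mathbf Z_B^T\xi_j$. Dividing by $y$, subtracting $\mathrm i\xi_j$ and applying $T$ gives the first identity below. Multiplying it by $\mathbf Z_B^T$ gives the second:
$$\xi_j=\eta+\kappa^{-1}T\mathbf Z_B\tilde s,\qquad\kappa^{-1}(yI-\mathbf Z_B^TT\mathbf Z_B)\tilde s=\mathbf Z_B^T\eta.\tag{5.8}$$
By (5.3) and (5.7), the matrix acting on $\tilde s$ in the second identity is within $Cm(\log n)/M\le C\varepsilon$ of $I$. Also $\|T\mathbf Z_B\|=\|\mathbf Z_B^TT\|\le\sqrt{2m}$. It follows that
$$|\tilde s|\le2\sqrt m,\qquad|\tilde s-\mathbf Z_B^T\eta|\le C\varepsilon\sqrt m,\qquad|\xi_j-\eta|\le Cm/M\le C\varepsilon.\tag{5.9}$$
The first bound in (5.3) now gives $|\tilde s|^2/m=|\eta|^2+O(\varepsilon)=1+O(\varepsilon)$.

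The entries of $\tilde s$ are $\kappa s_j(X_i)/(y\sigma_j)$, and this positive factor is the same in every block. Summing over the blocks gives $\kappa\hat\sigma_j/(y\sigma_j)=1+O(\varepsilon)$. Put $w_{jB}=\operatorname{Re}\eta=(\operatorname{Im}T)\xi_j$. Taking real parts in (5.9), we obtain
$$\frac1m\sum_{i\in B}\Big(\frac{s_j(X_i)}{\hat\sigma_j}-w_{jB}^Tz_i\Big)^2\le C\varepsilon^2,\qquad|w_{jB}-\xi_j|\le C\varepsilon.\tag{5.10}$$

#### 5.1.4 Convergence of the scatterplot

If (5.6) holds, let $\mathcal K_B$ be the convex hull of $\{(\operatorname{Im}T_B(\lambda))v:\lambda\ge\lambda_*,\ |v|\le1\}$. Otherwise let $\mathcal K_B=\{0\}$. This symmetric set is independent of the block, and on $\mathcal E$ it contains every $w_{jB}$.

Fix $(t,u)\in\mathbb R^k\times\mathbb R^l$ and let $R=\sum_j|t_j|$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz functions $x\mapsto\cos(x+u^TY_i)-\cos(u^TY_i)$ and their sine analogues. Together with (5.4), this gives
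$$\mathbb E\sup_{w\in R\mathcal K_B}\Big|\frac1m\sum_{i\in B}e^{\mathrm i(w^Tz_i+u^TY_i)}-\mathbb E_0e^{\mathrm i(w^Tz_0+u^TY_0)}\Big|\le CR\varepsilon+\frac C{\sqrt m},$$
where $\mathbb E_0$ averages over $(z_0,Y_0)$ only.

Take $w=\sum_{j\in J}t_jw_{jB}$, use (5.2) and (5.10), and average over the disjoint blocks. The leftover points and the complement of $\mathcal E$ contribute $O(\delta)$. Writing $\mathcal F$ for the characteristic function, we obtain
$$\mathbb E\max_J|\mathcal F\hat\mu_J(t,u)-\mathcal F\nu_J(t,u)|\le C(1+|t|)\varepsilon.\tag{5.11}$$

Let $r=k+l$ and $0<h\le1$. Convolve both laws with $N(0,h^2I_r)$, which moves each by at most $h\sqrt r$ in $W_1$. Let $f_J$ be the difference of the resulting densities. Fourier inversion and (5.11) give $\mathbb E\max_J\|f_J\|_\infty\le C\varepsilon h^{-r-1}$.

The smoothed laws have bounded second moments, and their $W_1$ distance is at most $\int|x||f_J(x)|\,dx$. Splitting this integral at $|x|=1/h$ yields
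$$\mathbb E\max_JW_1(\hat\mu_J,\nu_J)\le Ch+C\varepsilon h^{-2r-2}.$$
The choice $h=\varepsilon^{1/(2r+3)}$ proves (3.1). ∎

### 5.2 Proofs of Propositions 3.1 and 3.2

For isotropic log-concave $Z$, Letwin (2026, Theorem 1.2) proves $\operatorname{Var}(Z^TAZ)\le8\|A\|_F^2$. Every quadratic polynomial $f$ of a log-concave vector satisfies $\|f\|_4\le C\|f\|_2$ with an absolute constant (Carbery and Wright, 2001). Hence $\mathcal A1$ holds with $q=4$ and an absolute $K$. Affine images of log-concave laws are log-concave, so Proposition 3.1 follows from Theorem 3.1.

Under $\mathcal A2$, the moment inequality for quadratic forms in independent variables (Whittle, 1960) gives $\mathcal A1$ with $K=K(q,K_0)$. The law $\nu_J$ is that of $\sum_a\gamma_a\zeta_a$, and $\sum_a|\gamma_a|^2=k$. This bounds the size of $I_h$.

Smoothing a 1-Lipschitz function with a Gaussian kernel of width $h^{1/3}$ changes it by at most $Ch^{1/3}$, and bounds its third derivatives by $Ch^{-2/3}$. Replace the $\zeta_a$, $a\notin I_h$, one at a time by standard normal variables. By Taylor's formula, the expectation of the smoothed function changes by at most
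$$Ch^{-2/3}\sum_{a\notin I_h}|\gamma_a|^3\le Ckh^{1/3}.$$
Thus $W_1(\nu_J,\nu_J^h)\le Ch^{1/3}$, and Proposition 3.2 follows. ∎

### 5.3 Proofs of the Lemmas

#### 5.3.1 Proof of Lemma 5.1

We remove the observations one at a time while moving the spectral parameter. This method of characteristics goes back to Marchenko and Pastur (1967), and Cheng and Montanari (2024) use a dimension-free version for ridge regression. Here we also follow a smoothed eigenvalue count along the flow.

Put $A_t=H-\sum_{i\le t}z_iz_i^T$. For $\operatorname{Im}w>0$ let
$$F_t(w)=1-\operatorname{tr}(A_t-w)^{-1},\qquad f_t=\mathbb EF_t.$$
Both functions have negative imaginary part.

*Step 1: choice of $y$.* The continuous function $y|f_N(\mathrm iy)|$ tends to infinity as $y\to\infty$, and to $\mathbb E\dim\ker A_N$ as $y\to0$. We claim that the latter is less than $M$.

Suppose not. Deleting one term changes the dimension of the kernel by at most one. By Efron–Stein and Chebyshev, $\dim\ker A_N\ge M/2$ with probability at least $1/2$. Hence $\mathbb P(\dim\ker A_t\ge M/4)\ge1/2$ for $N-M/4\le t<N$.

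Given such a kernel, apply (5.1) to its orthogonal projector. This shows that $z_{t+1}$ is orthogonal to the kernel with probability at most $CK^2/M\le1/2$. When it is not orthogonal, $A_{t+1}$ has one more negative eigenvalue than $A_t$. The number of negative eigenvalues never decreases with $t$, so its mean at $t=N$ is at least $\lfloor M/4\rfloor/4>g$. This is a contradiction.

We may therefore fix $y>0$ with $y|f_N(\mathrm iy)|=M$.

*Step 2: the flow.* Define recursively
$$w_N=\mathrm iy,\qquad\tau_t=f_t(w_t)=|\tau_t|e^{-\mathrm i\theta_t},\qquad w_{t-1}=w_t+1/\tau_t.$$
Then $\theta_t\in(0,\pi)$ and $y_t=\operatorname{Im}w_t\ge y$. We show by backward induction that
$$|\tau_t-\tau_{t+1}|\le C\delta^{18}/y.\tag{5.12}$$
Summing these bounds gives $|\tau_t-\tau_N|\le C\delta^9M/y$. So in the induction step we may assume $M/2\le y|\tau_{t+1}|\le2M$.

Write $w=w_{t+1}$, $\tau=\tau_{t+1}$, $z=z_{t+1}$ and $Q=(A_t-w)^{-1}$. The rank one formula and the identity $\operatorname{Im}Q=(\operatorname{Im}w)QQ^*$ give
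$$F_{t+1}(w)-F_t(w)=-\frac{z^TQ^2z}{1-z^TQz},\qquad\Big|\frac{z^TQ^2z}{1-z^TQz}\Big|\le\frac1y.\tag{5.13}$$
Consequently $\operatorname{Var}F_t(w)\le n/y^2$ and $\mathbb E\|Q\|_F^2\le|f_t(w)|/y\le3M/y^2$. For $\Delta=1-z^TQz-\tau$, (5.1) then gives
$$\frac{\mathbb E|\Delta|}{|\tau|}\le C\Big(\frac K{\sqrt M}+\frac{\sqrt n}M\Big)\le C\delta^{18}.\tag{5.14}$$
Insert $(\tau+\Delta)^{-1}=\tau^{-1}-\tau^{-1}\Delta(\tau+\Delta)^{-1}$ into (5.13), and use $\mathbb Ez^TQ^2z=-f_t'(w)$. We get
$$\tau=f_t(w)+f_t'(w)/\tau+O(\delta^{18}/y).$$
On the other hand, for $0\le s\le1$ the resolvent identity gives
$$|f_t(w+s/\tau)-f_t(w)-sf_t'(w)/\tau|\le\frac{\mathbb E\|Q\|_F^2}{|\tau|^2y}\le\frac{12}{My}.\tag{5.15}$$
Since $1/M\le\delta^{18}$, taking $s=1$ proves (5.12). In particular, $\theta_t=\theta_N+O(\delta^9)$ and $y_t\le3ny/M$ for all $t$.

*Step 3: counting eigenvalues.* Let $\Psi_t(w)=w+\mathbb E\operatorname{tr}\log(A_t-w)$, with the principal logarithm, so that $\Psi_t'=f_t$. In the notation of Step 2,
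$$\frac{\det(A_t-szz^T-w)}{\det(A_t-w)}=1-sz^TQz.$$
For $s>0$ this lies in the open lower half-plane, unless $z=0$. Following its argument from $s=0$ to $s=1$ gives
$$\operatorname{Im}\{\Psi_{t+1}(w)-\Psi_t(w)\}=\mathbb E\arg(\tau+\Delta)=-\theta_{t+1}+O(\delta^{18}).$$
Here we used (5.14) and the fact that the arguments of $\tau$ and $\tau+\Delta$, both in $[-\pi,0]$, differ by at most $\pi|\Delta|/|\tau|$.

By (5.13), (5.15) and $|f_t'(w)|\le3M/y^2$, we have $f_t=\tau+O(1/y)$ on the segment from $w_{t+1}$ to $w_t$. Therefore $\Psi_t(w_t)-\Psi_t(w_{t+1})=1+O(1/M)$.

Put $\psi(\theta)=\theta-\sin\theta\cos\theta$ and
$$\mathcal N_t=-\operatorname{Im}\Psi_t(w_t)+y_t\operatorname{Re}\tau_t=\mathbb E\operatorname{tr}(\psi\circ\varphi)\Big(\frac{A_t-\operatorname{Re}w_t}{y_t}\Big)\ge0.$$
We have $(y_t-y_{t+1})\operatorname{Re}\tau_{t+1}=\sin\theta_{t+1}\cos\theta_{t+1}$ and $y_t|\tau_t-\tau_{t+1}|\le C\delta^9$. Combining these estimates,
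$$\mathcal N_{t+1}-\mathcal N_t=\psi(\theta_N)+O(\delta^9).$$

Now $\psi\le\pi$ on $[0,\pi]$, and $\psi(\theta)\le\pi\sin^2\theta$ on $[0,\pi/2]$. Also
$$\mathbb E\operatorname{tr}\sin^2\varphi(A_N/y)=y|\operatorname{Im}\tau_N|=M\sin\theta_N.$$
Hence $\mathcal N_N\le\pi(g+M)$. Summing over $t$ gives $\psi(\theta_N)\le C\delta^9$. Since $\psi(\theta)\ge c\theta^3$ on $[0,\pi]$, we conclude that $\theta_N\le C\delta^3$. Finally,
$$|y\tau_N-M|\le M\theta_N\le Cg,\qquad\mathbb E\operatorname{tr}\varphi(A_N/y)^2\le\pi^2g+\frac{\pi^2}4M\sin\theta_N\le Cg.\qquad∎$$

#### 5.3.2 Proof of Lemma 5.2

By continuity we may assume $B=A'-A\succ0$. Let $Q=(A-\mathrm i)^{-1}$ and $\Upsilon=\operatorname{Im}Q=(A^2+I)^{-1}$. Then $Q=U\Upsilon^{1/2}=\Upsilon^{1/2}U$ with $U$ unitary. The Woodbury identity gives
$$Q-(A'-\mathrm i)^{-1}=Q(B^{-1}+Q)^{-1}Q=U(R+\mathrm i)^{-1}U,$$
where $R=\Upsilon^{-1/2}(B^{-1}+\operatorname{Re}Q)\Upsilon^{-1/2}$ is real symmetric. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $\varphi(R)$. The left side of the claimed inequality equals $\sum_j\sin^2x_j\le\sum_jx_j^2$.

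Fix $r$, and let the columns of $V$ be orthonormal eigenvectors of $R$ for $x_1,\dots,x_r$. Put
$$W=\Upsilon^{-1/2}V,\qquad P=W^TB^{-1}W,\qquad B_r=WP^{-1}W^T.$$
Then $B^{-1/2}B_rB^{-1/2}$ is an orthogonal projector of rank $r$, so $0\preceq B_r\preceq B$. Moreover,
$$\frac{\det(A+sB_r-\mathrm i)}{\det(A-\mathrm i)}=\frac{\det(P+sW^TQW)}{\det P}=\frac{\det(R_s+\mathrm isI)}{\det P},$$
where $R_s$ is real symmetric, $R_0=P\succ0$ and $R_1=V^TRV$. For $s>0$ every eigenvalue of $R_s+\mathrm isI$ lies in the upper half-plane. Following the arguments of both sides continuously over $0\le s\le1$ gives
$$\operatorname{tr}\varphi(A)-\operatorname{tr}\varphi(A+B_r)=x_1+\dots+x_r.$$

For $0<u<\pi$ let $n_A(u)$ count the eigenvalues of $\varphi(A)$ above $u$. Let $\omega=n_A-n_{A'}\ge0$ be the spectral shift function. By monotonicity and interlacing, $n_A-n_{A+B_r}\le\min(r,\omega)$. With $\ell_j$ the Lebesgue measure of $\{\omega\ge j\}$, we get
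$$\sum_{j\le r}x_j\le\int_0^\pi\min(r,\omega)\,du=\sum_{j\le r}\ell_j\quad\text{for every }r.$$
This weak majorization implies $\sum x_j^2\le\sum\ell_j^2$. The integral of $2u$ over a subset of $(0,\pi)$ of measure $\ell$ is at least $\ell^2$. Therefore
$$\sum_j\ell_j^2\le\int_0^\pi2u\,\omega(u)\,du=\operatorname{tr}\varphi(A)^2-\operatorname{tr}\varphi(A')^2.\qquad∎$$

#### 5.3.3 Proof of Lemma 5.3

*Step 1: discretization.* For complex symmetric $\Delta$ consider the random seminorm
$$[\Delta]=\|\Delta\|_F+\sum_{i\le m}|\Delta z_i|+\sum_{i,j\le m}|z_i^T\Delta z_j-1_{i=j}\operatorname{tr}\Delta|.$$
By (5.1), conditioning on $z_j$ when $i\ne j$, its $L^q$ norm is at most $CKm^2\|\Delta\|_F\le Cn^3\|\Delta\|_F$.

Let $t_\ell$ be the truncation of a binary expansion $0.b_1b_2\dots$ of $t$ after $\ell$ digits. Dyadic chaining gives
$$\Big\|\sup_t\,[T_t-T_{t_L}]\Big\|_q\le Cn^3\sqrt g\sum_{\ell>L}2^{\ell/q-\ell/2}\le n^{-3}$$
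for $L=\lceil C\log n\rceil$, because $q>2$. The supremum exceeds $n^{-2}$ with probability at most $1/n$. It is therefore enough to prove the lemma on the grid $\mathcal D=\{j2^{-L}:0\le j<2^L\}$.

For a matrix family $(U_t)_{t\in\mathcal D}$, define its *links* to be $U_0$ and the differences $U_{j2^{-\ell}}-U_{(j-1)2^{-\ell}}$, with $j$ odd and $\ell\le L$. Each $U_t$ is a sum of at most $L+1$ distinct links. Let $V(U)$ be the sum of the squared Frobenius norms of all links. Then $V(T)\le(L+1)C_0g$.

For $v=\sum e_iz_i$ we have $\mathbb Evv^T=mI$. By Cauchy–Schwarz,
$$\mathbb E\max_{t\in\mathcal D}|T_tv|^2\le(L+1)mV(T)\le CL^2\delta^2m^2.$$
This proves (5.4).

For any deterministic family of square matrices $A_t$, apply Markov's inequality and (5.1) to each link. A union bound gives
$$\mathbb P\Big(\max_{t\in\mathcal D}|z_1^TA_tz_1-\operatorname{tr}A_t|>(L+1)\sqrt{gV(A)}\Big)\le\Big(\frac{CK}{\sqrt g}\Big)^q\le\frac{C\delta^{42}}n.\tag{5.16}$$

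*Step 2: a covariance estimate.* Suppose $(U_t)$ is deterministic, with $\|U_t\|\le1$ and $V(U)\le(L+1)C_0g$. We claim that for any $\mathcal I\subset\{1,\dots,m\}$,
$$\mathbb P\Big(\max_{t\in\mathcal D}\Big\|\sum_{i\in\mathcal I}U_t(z_iz_i^T-I)U_t^*\Big\|>C\varepsilon m\Big)\le\frac{C|\mathcal I|\delta^{42}}n+n^{-2}.\tag{5.17}$$

We have $\|U_t\|_F^2\le(L+1)V(U)$ and $V(U^*U)\le4V(U)$. By (5.16), for $b=CL^2g$ the event $\mathcal B_i=\{\max_t|U_tz_i|^2>b\}$ has probability $\pi_0\le C\delta^{42}/n$. By (5.1) and Cauchy–Schwarz,
$$\|\mathbb Ez_iz_i^T1_{\mathcal B_i}\|\le\pi_0+CK\sqrt{\pi_0}\le C\delta.$$

We use Lemma 1 of Oliveira (2010). If $v_1,\dots,v_r$ are i.i.d. complex vectors with $|v_1|^2\le b$ and $\|\mathbb Ev_1v_1^*\|\le1$, then, for an absolute constant $c>0$ and all $u\ge0$,
$$\mathbb P\Big(\Big\|\sum_{i\le r}(v_iv_i^*-\mathbb Ev_iv_i^*)\Big\|\ge u\Big)\le4r^2\exp\Big\{-\frac{cu^2}{b(r+u)}\Big\}.$$
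Apply this to $v_i=U_tz_i1_{\mathcal B_i^c}$ with $u=C'\varepsilon m$. Since $b\le C\delta^2m\log^2n$, taking $C'$ large makes the bound at most $2^{-L}n^{-2}$. A union bound over $\mathcal D$ and the events $\mathcal B_i$ proves (5.17).

Taking $U_t=T_t^*$ gives the first part of (5.3), and with it $\max_t\|\mathbf Z^TT_t\|^2\le2m$.

*Step 3: the Gram matrix.* By (5.16), the diagonal entries of $\mathbf Z^TT_t\mathbf Z-(\operatorname{tr}T_t)I$ have modulus at most $CL^{3/2}g\le Cm$, except with probability $C\delta^{42}$.

For the off-diagonal part, split $\{1,\dots,m\}$ repeatedly into nearly equal halves. This writes it as a sum of at most $\lceil\log_2m\rceil$ block diagonal matrices. Each nonzero block has norm $\|\mathbf Z_{\mathcal I'}^TT_t\mathbf Z_{\mathcal I}\|$ for a pair of disjoint sibling sets $\mathcal I,\mathcal I'$.

Condition on $\mathbf Z_{\mathcal I'}$ and put $U_t=\mathbf Z_{\mathcal I'}^TT_t/\sqrt{2m}$. Whenever this family satisfies the hypotheses of Step 2, (5.17) gives
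$$\max_t\|\mathbf Z_{\mathcal I'}^TT_t\mathbf Z_{\mathcal I}\|\le2m,$$
outside the exceptional probability stated there. Over all sibling pairs these probabilities sum to at most $C\delta^{42}\log n+1/n\le C\delta^{41}$.

The hypotheses hold for all $\mathcal I'$ at once if $\max_t\|\mathbf Z^TT_t\|^2\le2m$ and $V(\mathbf Z^TT)\le2mV(T)$. Step 2 gave the first condition. For the second, $V(\mathbf Z^TT)=\sum_iz_i^TPz_i$, where $P$ is the sum of $\Delta\Delta^*$ over the links $\Delta$ of $T$. Since $\|P\|_F\le\operatorname{tr}P=V(T)$, Chebyshev's inequality bounds its failure probability by $CK^2/m\le C\delta^{44}$. This proves the second part of (5.3). ∎

## 6 Proof for the HDLSS result

We prove both parts of Proposition 4.1 with one construction, in dimension $d+1$. Let $\zeta\sim N(0,1)$ and $W\sim N(0,I_d)$ be independent. For a function $v$ with $|v(x)|\le1+|x|$, a large constant $\Lambda$ and $\beta>0$, put
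$$R^2=\exp\{\Lambda\sqrt{n/d}\,v(\zeta)\},\qquad X=(\beta\zeta,\;d^{-1/4}RW).$$
Then $Z=(\zeta,\bar RW)$, where $\bar R=R/\|R\|_2$.

As $d\to\infty$ with $n$ fixed, $\bar R\to1$ in every $L^s$, $s<\infty$. Hence all standardized projections converge uniformly to $N(0,1)$ in $W_1$. Also $\sqrt d\,\|\bar R^2-1\|_q\to\Lambda\sqrt n\,\|v(\zeta)-\mathbb Ev(\zeta)\|_q$. In block form,
$$Z^TAZ-\operatorname{tr}A=A_{11}(\zeta^2-1)+2\zeta\bar RA_{12}W+\bar R^2(W^TA_{22}W-\operatorname{tr}A_{22})+(\bar R^2-1)\operatorname{tr}A_{22}.$$
Since $|\operatorname{tr}A_{22}|\le\sqrt d\|A\|_F$, Assumption $\mathcal A1$ holds for large $d$ with
$$K\le C_q+2\Lambda\sqrt n\,\|v(\zeta)\|_q.\tag{6.1}$$

The vector of standardized first scores is $\sqrt n$ times a top unit eigenvector of the Gram matrix $\mathcal G=(X_i^TX_j)$. Write $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)^T$ and $\Xi_{ij}=(W_i^TW_j-d1_{i=j})/\sqrt d$. As $d\to\infty$,
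$$\tilde{\mathcal G}=\frac{\mathcal G-\sqrt d\,I}{\Lambda\sqrt n}=\frac{\beta^2}{\Lambda\sqrt n}\boldsymbol\zeta\boldsymbol\zeta^T+\operatorname{diag}(v(\zeta_i))+\frac\Xi{\Lambda\sqrt n}+o_P(1).\tag{6.2}$$
The matrix $\Xi$ converges in law to a Gaussian Wigner matrix with off-diagonal variance 1. So, for $n$ and then $d$ large, the last two terms together have norm at most $4/\Lambda$, with probability as close to 1 as we wish.

*Part (a).* Let $\beta^2=1/d$, and let $v$ be the indicator of a set of Gaussian measure $1/n$. Then (6.1) gives the required bound on $K$.

With probability at least $1/e$, exactly one $v(\zeta_i)$ equals 1. By (6.2), the top eigenvector is then within $C/\Lambda$ of a signed coordinate vector. Hence $\int|x|\,d\hat\mu_J\le n^{-1/2}+C/\Lambda$, whereas $\int|x|\,d\nu_J\to\sqrt{2/\pi}>3/4$. A large absolute constant $\Lambda$ proves (a).

*Part (b).* For $0<b<1$ let $w(x)=\max(|x|,b)$ and $c=\mathbb E\{\zeta^2/w(\zeta)\}\in(0,1)$. Take $v=-cw$ and $\beta^2=\Lambda/\sqrt n$. The first two terms of (6.2) form the matrix
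$$\mathcal G_0=n^{-1}\boldsymbol\zeta\boldsymbol\zeta^T-c\operatorname{diag}(w(\zeta_i)),$$
whose second eigenvalue is at most $-cb$.

Let $a$ have entries $\zeta_i/w(\zeta_i)$. Then $\mathcal G_0a=\{n^{-1}\sum_i\zeta_i^2/w(\zeta_i)-c\}\boldsymbol\zeta$, so $|\mathcal G_0a|/|a|\to0$ in probability as $n\to\infty$. For $\Lambda\ge8/(cb)$, with high probability the second eigenvalue of $\tilde{\mathcal G}$ is at most $-cb/2$ and $|\tilde{\mathcal G}a|\le5|a|/\Lambda$. The top eigenvector is therefore within $C/(\Lambda cb)$ of $\pm a/|a|$.

The entries of $a$ lie in $[-1,1]$, and they equal $\operatorname{sign}\zeta_i$ except for a fraction at most $b+o_P(1)$. Choose $b$ small and then $\Lambda$ large, both depending only on $h$. Together with (6.1), this proves (b). ∎
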